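# The number of atoms of the least favourable prior for a bounded Poisson mean

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider estimating a Poisson mean $\theta\in[0,m]$ under squared error loss. The least favourable prior is known to be supported on $\{0,m\}$ exactly when $m\le 0.912955\ldots$. We find the exponent with which its number of atoms $N(m)$ grows: for $m\ge2$,
$$c\sqrt m\le N(m)\le C\sqrt m\,(\log m)^{50}.$$
Up to logarithms, $N(m)$ is therefore proportional to the Fisher length of the parameter space. It does not follow the four-thirds power law known for priors that maximize information in the normal model.

*MSC:* primary 62C20; 62C10; 62F10; 62F30

*Keywords:* Minimax estimation; Restricted parameter space; Poisson distribution; Least favourable prior; Squared error loss

## 1. Introduction

When a parameter lies in a known bounded interval, minimax estimation under squared error loss typically leads to a least favourable prior with finitely many atoms. For short intervals these are the end points (Casella and Strawderman, 1981; DasGupta, 1985). Discrete models were studied by Johnstone and MacGibbon (1992) and Marchand and MacGibbon (2000), and then in a unified way by Marchand and Parsian (2006). For $X\sim\text{Poisson}(\theta)$ with $\theta\in[0,m]$, the last paper shows that a prior on $\{0,m\}$ is least favourable iff $m\le0.912955\ldots$. That argument uses the fact that the Bayes estimator takes only two values, and gives no information on longer intervals.

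We ask how many atoms are needed when $m$ is large. Theorem 1 shows that their number $N(m)$ lies between $c\sqrt m$ and $C\sqrt m(\log m)^{50}$. The upper bound is the substantial part. Direct zero counting, in the manner of Dytso et al. (2020), gives only $O(m)$, and we know of no better earlier bound.

The closest work concerns a normal mean in $[-A,A]$. Barletta and Dytso (2026) show that the least favourable prior has at least order $A\sqrt{\log A}$ atoms. For the prior maximizing mutual information, Mattingly et al. (2018) and Abbott and Machta (2019) predicted order $A^{4/3}$, and Li (2026) and Fan et al. (2026) proved it. Since $[0,m]$ has Fisher length $2\sqrt m$, that law would suggest $m^{2/3}$ atoms here. The difference comes from the unequal variances: where its unbiased risk estimate is nearly constant, the minimax estimator must carry a bias of about $\sqrt{m-\theta}$, and this bias restricts the spacing of the atoms.

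Two ingredients of our proof have counterparts in those papers. Li (2026) shows that optimality forces a phase shift of half a period. Fan et al. (2026) use a localized Fourier identity together with supporting slopes. The additional difficulties here are the bias, which is unbounded in standard units as one approaches the degenerate end point $\theta=0$, and the absence of an explicit equalizer rule with which to compare.

Section 2 contains the minimaxity conditions and the notation. Section 3 contains the proof.

## 2. Preliminaries

### 2.1. Minimaxity

Put $p_\theta(x)=\theta^xe^{-\theta}/\Gamma(x+1)$, also for complex $x$, and $T\nu(x)=\int p_\theta(x)\,d\nu(\theta)$. By standard theory (Wald, 1950), there is a least favourable prior $\pi$, and its Bayes estimator
$$\delta_x=\mu(x+1)/\mu(x),\qquad \mu(x)=\int\theta^xe^{-\theta}d\pi,$$
is minimax. Let $V$ be the minimax risk and $Y(\theta)=V-R(\theta,\delta)$. Then $Y\ge0$ on $[0,m]$, and $Y=0$ on the support of $\pi$.

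Since $Y$ is entire and nonconstant, the support is finite. The minimax estimator is unique and determines the moments $\mu(x)$ up to a common factor, so $\pi$ is unique. The sequence $\delta_x$ is nondecreasing, and
$$E(\theta^j\mid x)=\prod_{i=0}^{j-1}\delta_{x+i},\qquad E(\theta^{-j}\mid x)=\prod_{i=1}^{j}\delta_{x-i}^{-1}\ \ (j<x),\qquad \operatorname{Var}(\theta\mid x)=\delta_x(\delta_{x+1}-\delta_x).\tag{1}$$
Define
$$\psi_x=\delta_x^2-2x\delta_{x-1}+x(x-1)-V=2x(\delta_x-\delta_{x-1}-1)+(\delta_x-x)^2+x-V.\tag{2}$$
From now on $m$ is large and $\bar x=\lceil m+5\sqrt m\rceil$.

**Lemma 1.** (a) *We have $m-Cm^{2/3}\le V\le m$ and $|\delta_x-\min(x,m)|\le C\sqrt m$.*

(b) *Let $G_r$ be Gamma$(r,1)$ distributed, with $G_0=0$. For $r\ge0$,*
$$\sum_x\psi_x\,p_\theta(x+r)=-E[Y(\theta-G_r);\,G_r\le\theta].\tag{3}$$

(c) *We have $\psi_x\ge\sqrt{mx}$ for $x\ge\bar x$. The sequence $\psi$ has at least $2N(m)-4$ sign changes.*

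**Proof.** The estimator $X$ gives $V\le m$. The van Trees inequality (Gill and Levit, 1995), with a squared cosine prior on $[m-m^{2/3},m]$, gives the lower bound. For an integer $x\le m$ and $\theta=x$, both $\{X\ge x\}$ and $\{X\le x\}$ have probability at least $1/2$. Monotonicity of $\delta$ then gives $(\delta_x-x)^2\le2V$. For $x>m$, use $\delta_{\lfloor m\rfloor}\le\delta_x\le m$.

For $r=0$, (3) follows from $\theta p_\theta(x-1)=xp_\theta(x)$. The general case follows by convolving Gamma densities.

For (c), use $\psi_x\ge(\delta_x-x)^2-x-V$, and apply Descartes' rule of signs to $e^\theta Y(\theta)$, which has a multiple zero at each interior atom. □

### 2.2. Local notation

Set
$$P=(\log m)^{10},\qquad \underline x=P^5\sqrt m,\qquad s(x)=\sqrt{(V-x)_+},\qquad \beta(x)=s(x)/\sqrt x.$$
The *depth* of an integer $x\geq 1$ is $d(x)=-\log(\psi_x^2/(mx))$, possibly $+\infty$. We shall bound the number of sign changes of $\psi$ by finding enough points of moderate depth.

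Fix a centre $x\in[\underline x/2,\bar x]$ and a large number $k=O(m^{1/7})$. Write
$$\sigma=\sqrt x,\qquad \ell=\log k,\qquad \rho_j=k\ell^j.$$
Take $s\ge0$ with $|s^2-s(x)^2|\le\sigma\rho_5+\ell^4s$, and put
$$\beta=s/\sigma,\qquad \varsigma=1+s/x,\qquad \varepsilon=(\rho_2+\beta)/\sigma.$$
Then $\sigma(1+\beta)\asymp\sqrt m$, $\sigma\ge ck^{7/4}$, $\rho_6^3=o(\sqrt m)$ and $\ell^{10}\varepsilon=o(1)$.

Functions of $x+\sigma t$ are written as functions of $t$. We call $t$ a *lattice point* if $x+\sigma t$ is an integer. Put
$$\tilde\psi=\frac{\psi}{\sigma\sqrt m},\qquad \tilde Y=\frac{Y}{\sigma\sqrt m},\qquad \nabla G(t)=\sigma\,[G(t)-G(t-1/\sigma)].$$

Let $M$ be a large constant, $L=Mk$ and $\gamma=M^{-3}$. The symbol $o(1)$ refers to $k\to\infty$ with $M$ fixed, uniformly in everything else. In Lemmas 2–7 the constants $c,C$ do not depend on $M$. A quantity is *tiny* if it is $O(e^{-5k^2})$, and *negligible* if it is $O(k^{-A})$ for every $A$.

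**Definition 1.** A *profile* is a monotone $C^2$ function $b$ with
$$b(0)=k^2,\qquad b'\le\tfrac32\beta,\qquad |b'|\le C\min(\ell,\sigma k^{-3}),\qquad |b''|\le2\gamma/k^2.$$
The point $x$ is *flat*, with profile $b$, if $d(t)\ge b(t)-3$ for $|t|\le\rho_5$, and $d(t)\ge k$ for $-\rho_5-\ell\beta\le t\le\rho_5$.

Our basic window is $\chi(t)=\exp(1-\cosh(t/L))$. On the real line it is at most $e^{-t^2/2L^2}$. It is $O(e^{-k^4})$ for $|\Re t|\ge c\rho_2$, $|\Im t|\le L$. A contour shift and Cauchy's estimates give
$$|\hat\chi(\tau)|\le CLe^{-L|\tau|},\qquad |\chi^{(j)}(t)|\le C\,j!\,L^{-j}\chi(\Re t)^{1/6}\quad(|\Im t|\le2).\tag{4}$$
Unless otherwise indicated, local integrals and Fourier transforms are taken over $|t|\le\rho_2$. We use the norms
$$\|F\|_\chi^2=\int\chi|F|^2,\qquad \|F\|_*^2=\int e^{-t^2/L^2}|F|^2.$$

### 2.3. Inverting the Poisson kernel

**Lemma 2.** *Let $x'\in\{x,x+s\}$ and $\rho_2\le\rho\le4\rho_2$. Let $G$ be analytic and bounded by $e^{11k^2}$ on $|\Re t|\le\rho$, $|\Im t|\le10k$. There is a function $\nu$, supported on $|\theta-x'|\le\sigma\rho$, such that $T\nu(x'+\sigma t)-G(t)$ is tiny for $|\Re t|\le3\rho/4$, $|\Im t|\le2k$, and*
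$$|\nu(x'+\sigma t)|\le C\int_{|u|\le10k}|G(t+iu)|\,e^{-(1-C\varepsilon)u^2/2}\,du.\tag{5}$$
*If $G=1+o(1)$ and $G$ is real on the real axis, then $\nu$ is real and equals $1+o(1)$.*

**Proof.** Regard $G$ as a function of $w=x'+\sigma t$, and set
$$\nu(\theta)=\frac{e^\theta}{2\pi i}\int_{\theta-10ik\sigma}^{\theta+10ik\sigma}G(w)\Gamma(w+1)\theta^{-w-1}\,dw.$$
Apply the Cauchy–Pompeiu formula at $w_0$ to
$$F(w)=G(w)\Gamma(w+1)(\Re w)^{w_0-w}/\Gamma(w_0+1).$$
The area term is exactly $T\nu(w_0)$. So $G(w_0)-T\nu(w_0)$ is the Cauchy integral of $F$ around the rectangle. By Stirling's formula, in the coordinate $t$,
$$|F/G|\le C\exp\Big\{-\tfrac{1-o(1)}2\big[(\Im t)^2+(\Re t-\Re t_0)^2\big]+\tfrac{1+o(1)}2(\Im t_0)^2\Big\}.$$
Thus the boundary integral is tiny. Stirling's formula in the definition of $\nu$ gives the other assertions. □

## 3. Main results

The development rests on two consequences of (3):

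(i) the sum in (3) vanishes when $r=0$ and $\theta$ is an atom of $\pi$;

(ii) it is nonpositive for all $r\ge0$ and $\theta\le m$.

Lemmas 3–6 show that, where the depth is about $k^2$, the sequence $\psi$ oscillates with frequency about $k$. Statements (i) and (ii) then restrict how the depth can change (Lemma 7). Lemmas 8 and 9 handle the passage from small to large depth, and Theorem 1 assembles these facts.

### 3.1. Structure near a flat point

At lattice points put $\eta(t)=(\delta_{x+\sigma t}-x-\sigma t-s)/\sigma$. Then (2) becomes
$$2(1+t/\sigma)\nabla\eta+2\beta\eta+\eta^2+e(t)=\psi/\sigma^2,\qquad e(t)=(s^2-V+x+\sigma t)/\sigma^2.\tag{6}$$

**Lemma 3.** *At a flat point, $|\eta(t)|\le C/\rho_4$ for $|t|\le\rho_5/4$. Moreover,*
$$E_\theta|\tilde\psi_X|\le C(1+|\theta-x|/\sigma),\qquad 0\le\theta\le m.\tag{7}$$

**Proof.** On $I=[-\rho_5-\ell\beta,\rho_5]$, both $e$ and $\psi/\sigma^2$ are $o(\rho_5^{-2}+\beta/\rho_5)$. Also $\eta=o(\sigma)$ by Lemma 1.

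If $\eta\ge C/\rho_5$, then $\nabla\eta\le-\eta^2/3$, so $1/\eta$ decreases at rate at least $1/4$ as we move left. This cannot continue for a distance $\rho_5/4$. The same argument applies to $-(\eta+2\beta)$, moving right. Hence
$$-2\beta-C/\rho_5\le\eta\le C/\rho_5$$
at distance at least $\rho_5/4$ from the ends of $I$. This proves the first claim if $\beta\le C_1/\rho_4$, where $C_1$ is a large constant.

Suppose that $\beta>C_1/\rho_4$ and that $\eta\le-C/\rho_5$ somewhere in $|t|\le\rho_5/4$. While $\eta\ge-3\beta/2$, equation (6) gives $\nabla\eta\ge c\eta^2$. So, moving left, $\eta$ falls below $-3\beta/2$ within distance $\rho_5/4$, and by (6) it stays there.

Put $f=T\pi$, so that $f(n+1)/f(n)=\delta_n/(n+1)$. Let $n_0$ and $n_1$ be integers at $t\approx-\rho_5/2$ and $t\approx-3\rho_5/4-\ell\beta$. We obtain
$$f(n_1)\ge f(n_0)\exp\{c\beta(\rho_5+\ell\beta)\}.\tag{8}$$

Let $\theta_0$ be a posterior median at $n_0$. Split $\pi=\pi_-+\pi_+$ at $\theta_0$, dividing an atom if necessary, so that the marginals satisfy $f_-(n_0)=f_+(n_0)$. Let $\delta^\pm$ be the corresponding Bayes rules. The risk of $\delta$ equals $V$ on the support of $\pi_-$, and $\delta^-$ has no larger Bayes risk than $X$. Therefore
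$$\int(V-\theta)\,d\pi_-\le\sum_nf_-(n)(\delta_n-\delta_n^-)^2.$$
For $n\le n_0$ we have $f_+\le f_-$, so the summand is at most $f_+(n)(\delta_n-\delta_n^+)^2$. Apply Jensen's inequality and the monotone likelihood ratio property, to $\pi_+$ for $n\le n_0$ and to $\pi_-$ for $n\ge n_0$. Every summand is then at most
$$f(n_0)\,\frac{p_{\theta_0}(n)}{p_{\theta_0}(n_0)}\big[\operatorname{Var}(\theta\mid n_0)+(\delta_n-\delta_{n_0})^2\big].$$

By (1) and (6), the variance is $O(\sigma^2(1+\beta)^2)$ and $|\theta_0-n_0|\le C\sigma(1+\beta)$. The sum is thus at most $\sigma^3f(n_0)e^{C(1+\beta^2)}$. On the other hand, $V-\theta_0\ge s^2/2$, and $\pi_-$ has mass at least $c\sigma f(n_1)$. The left side is therefore at least $c\sigma^3\beta^2f(n_1)$. This contradicts (8).

For (7), use $\psi_n\ge(\delta_n-n)^2-n-V$. For $t\ge0$, monotonicity of $\delta$ gives $\eta(t)\ge-1-t$. To the left of $I$ we have $\tilde\psi\ge-C(1+\beta)$. Hence $\tilde\psi\ge-C(1+|t|)$ everywhere. Since $E_\theta\tilde\psi\le0$, (7) follows. □

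**Remark 1.** Since $\delta\le m$, Lemma 3 gives $x+s+\sigma\rho_4\le m$. All the windows below therefore lie inside $[0,m]$.

Suppose that $|\theta-x|\le\sigma\rho_2/2$ and $|t|\ge3\rho_2/4$. Then $p_\theta(x+\sigma t)$ is at most $e^{-c\rho_2^2}$ times its value at one of the points $\theta=x\pm5\sigma\rho_2/8$. Together with (7) and the decay of $\chi$, this makes the terms with $|t|\ge3\rho_2/4$ tiny in the sums below. The same holds for the kernel $p_\theta(\cdot+r)$, with $\theta-r$ in place of $\theta$.

The remaining lattice sums, divided by $\sigma$, may be replaced by integrals whenever the summand is analytic. Indeed, the trapezoidal rule has error $e^{-2\pi k\sigma+O(k^2)}$ for our integrands, apart from tiny end terms.

The next lemma splits the prior locally into a smooth positive part and an oscillating part.

**Lemma 4.** *Let $x$ be flat. There are a positive multiple $\tilde\p i$ of $\theta^{-s}\pi$ on $\theta>0$, a density $\pi^\circ=1+o(1)$ on $|\theta-x-s|\le4\sigma\rho_2$, and an analytic function $\Psi$ with the following properties. Put*
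$$h(t)=T(\tilde\pi-\pi^\circ)(x+s+\sigma t).$$
*For real $t,u$ with $|t|\le2\rho_2$:*

(a) *$|h|+|\Psi|$ at $t+iu$ is at most $k^Ce^{(1+C\varepsilon)u^2/2}$ for $|u|\le3k/2$, and at most $k^Ce^{-b(t)/2+2k|u|}$ for $|u|\le k/2$.*

(b) *$\tilde\psi=\Psi+O(k^Ce^{-b(t)})$ at lattice points.*

(c) *Up to a tiny error,*
$$\Psi=\frac{2\sigma}{\sqrt m}\big[(1+t/\sigma)\nabla+\beta+\eta^\circ\big]\big\{q\,\nabla(h/g^\circ)(\cdot+1/\sigma)\big\},$$
*where $\eta^\circ=o(1/\rho_3)$, $g^\circ=1+o(1)$ and $q=\varsigma+(t+\eta^\circ)/\sigma$ are analytic.*

**Proof.** *Step 1: an analytic solution of (6) with zero right side.* Write that equation as $(\nabla+\beta)\eta=Q(t,\eta)$, where
$$Q(t,\eta)=\beta\eta-\frac{2\beta\eta+\eta^2+e(t)}{2(1+t/\sigma)}.$$
Let $\omega_0$ be the convolution of the indicator of $[-2\rho_3,2\rho_3]$ with $\chi/\int\chi$. In the strip $|\Im t|\le10k$ it is bounded, and it equals $1+O(e^{-k^3})$ for $|\Re t|\le\rho_3$. For real $|\alpha|\le\sqrt\ell/(L\rho_4)$, consider
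$$\eta_\alpha=(\nabla+\beta)^{-1}\big[\omega_0Q(t\omega_0,\eta_\alpha)+\alpha\chi(t+5\rho_2)\big],$$
where
$$(\nabla+\beta)^{-1}G(t)=\sigma^{-1}\sum_{j\ge0}(1+\beta/\sigma)^{-j-1}G(t-j/\sigma).$$

On bounded analytic functions in the strip, $(\nabla+\beta)^{-1}\omega_0$ has norm $O(\min(\rho_3,1/\beta))$. On the ball of radius $C\sqrt\ell/\rho_4$, the Lipschitz constant of $Q$ is $O(\beta\rho_3/\sigma+\sqrt\ell/\rho_4)$. The product of these is $o(1)$. By the bound on $e$, the ball is mapped into itself. Thus $\eta_\alpha$ exists by contraction, is real on the real axis, and is continuous in $\alpha$.

Let $\eta^*$ be the small lattice solution of the equation with zero right side that agrees with $\eta$ at a lattice point near $-\rho_3$. The difference of any two of $\eta,\eta^*,\eta_\alpha$ solves a first order linear recursion. Its propagator over a distance $u\le C\rho_3$ lies between $ce^{-1.1\beta u}$ and $Ce^{-0.9\beta u}$. Since $b'\le3\beta/2$, this gives $|\eta-\eta^*|\le C\rho_3e^{-b/2}$.

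At a lattice point near $-4\rho_2$, the same bounds give
$$|\eta^*-\eta_0|\le C\rho_4^{-1}e^{-\beta\rho_3/2}+O(e^{-k^3}).$$
For the two extreme values of $\alpha$, the differences $\eta_\alpha-\eta_0$ at that point have opposite signs and modulus at least $c\sqrt\ell\,\rho_4^{-1}e^{-4\beta\rho_2}$. By continuity, some $\eta^\circ=\eta_\alpha$ agrees with $\eta^*$ there up to $O(e^{-k^3})$. Consequently $|\eta-\eta^\circ|\le k^Ce^{-b/2}$ at lattice points with $|t|\le4\rho_2$.

*Step 2: the smooth part of the prior.* The function $g(t)=T\tilde\pi(x+s+\sigma t)$ satisfies
$$\frac{g(t+1/\sigma)}{g(t)}=\frac{x+\sigma t+s+\sigma\eta}{x+\sigma t+s+1}.$$
Replace $\eta$ by $\eta^\circ$, take logarithms, cut off with $\omega_0$, and sum from the left as in Step 1. This produces an analytic $g^\circ=1+o(1)$ that satisfies the corresponding recursion up to a tiny analytic error.

Normalize $\tilde\pi$ so that $g=g^\circ$ at the lattice point of $[-4\rho_2,4\rho_2]$ where $b$ is largest. Since $b$ is monotone, $|g-g^\circ|\le k^Ce^{-b/2}$ at the lattice points of this interval. Lemma 2, applied to $g^\circ$, gives $\pi^\circ$. Thus $h=g-g^\circ$ up to a tiny error.

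*Step 3: bounds.* Since $|\theta^{iu}|=1$ and $\tilde\pi$ is positive, Stirling's formula gives the first bound in (a) for $h$.

To pass from lattice points $t_j$ to real $t$, integrate
$$\frac{(g-g^\circ)(w)\,e^{-\ell(w-t)^2}}{(w-t)\sin\pi(x+\sigma w)}$$
around a rectangle of half-height $k$ and half-width about $\rho_2/2$. The boundary integral is tiny. The residues express $h(t)$ through the values $h(t_j)$, with weights at most $e^{-\ell(t-t_j)^2}\min(1,|\sigma(t-t_j)|^{-1})$.

A first application gives $|h(t)|\le k^C(\log\sigma)e^{-b(t)/2}$. The factor $\log\sigma$ can be removed. If $\log\sigma\le k$, absorb it in $k^C$. Otherwise use the nearest lattice point, since Cauchy's estimate gives $|h'|\le k^C$, and the error $k^C/\sigma$ is tiny when $\log\sigma\geq k^3$. In the intermediate range $\log\sigma\le k^3$, the factor is again absorbed in $k^C$.

Now apply the maximum principle, on a rectangle of height $k$, to $h(w)\chi(w-t)e^{b'(t)(w-t)/2}$. It is at most $k^Ce^{-b(t)/2}$ on the bottom, at most $e^{(1/2+o(1))k^2}$ on the top, and tiny on the sides. This gives the second bound in (a) for $h$.

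Define $\Psi$ by the formula in (c), with $g-g^\circ$ for $h$. Cauchy's estimates give (a) for $\Psi$. With $v=g/g^\circ-1$, we have $\eta-\eta^\circ=q\nabla v(\cdot+1/\sigma)/(1+v)$, up to a tiny error. Substituting in (6) gives (b). □

With $z=-b'(0)$, put
$$F=e^{(k^2-zt)/2}\Psi,\qquad H=e^{(k^2-zt)/2}h,\qquad \lambda(\xi)=2\sigma m^{-1/2}(-\xi^2+i\beta\xi).$$
Note that $ck\le|\lambda(k)|\le Ck^2$.

For $|a|\le\rho_2/4$, and any number $z$ obeying the bound imposed on $|b'|$, define the weight
$$w_{a,z}(\theta)=\chi(v-a)e^{-z(v-a)},\qquad v=\varsigma\sigma\log\frac{\theta}{x+s}.$$

**Lemma 5.** *Let $x$ be flat.*

(a) *If $A$ is analytic for $|\Im t|\le1$, with $|A|\le Ce^{-(\Re t)^2/L^2}$, then*
$$\big\|\widehat{AH}-\widehat{AF}/\lambda\big\|_{L^2(k/2\le|\xi|\le2k)}\le o(1)\,\|F\|_*/|\lambda(k)|+\text{negligible}.$$

(b) *For $|t|\le3\rho_2/2$, the function $G(t)=T(w_{a,z}(\tilde\pi-\pi^\circ))(x+s+\sigma t)$ equals*
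$$e^{z^2/2-z(t-a)}\Big[\chi(t-a)h(t-\varsigma z)+\int A_\zeta(t)\,h(t-\varsigma z+\zeta)\,d\kappa(\zeta)+O\big(e^{-\ell^5-b(t)/2}\big)\Big].$$
*Here $\kappa$ is a measure on $|\zeta|\le1/2$ with $\int e^{2k|\zeta|}d|\kappa|\le C/M$. The functions $A_\zeta$ are analytic, with $|A_\zeta|\le\chi(\Re t-a)^{1/7}$ for $|\Im t|\le2$.*

**Proof.** (a) Expand the differences in Lemma 4(c) by Taylor's formula. Since $k/\sigma=O(k^{-3/4})$, Lemma 4(a) makes the remainder smaller than any prescribed power of $k$ after finitely many terms. Multiply by $Ae^{(k^2-zt)/2}$ and integrate by parts. With $H^\circ=H/g^\circ$, we get, on the stated range of $\xi$,
$$\varsigma\lambda(\xi)\widehat{AH^\circ}(\xi)=\widehat{AF}(\xi)+\sum_ic_i(\xi)\widehat{A_iH^\circ}(\xi)+\text{remainder}.$$

The sum is finite, and $|c_i|\le k^{-1/2}|\lambda|$. Indeed, every term in it gains one of the factors $\rho_2/\sigma$, $k/\sigma$, $|z|/k$ or $1/k$. The $A_i$ are products of derivatives of $A$ with bounded analytic functions. Thus they and their derivatives are $O(e^{-t^2/2L^2})$ on the real axis.

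Apply the same identity to each $A_i$, and repeat $n$ times. The terms containing $F$ are bounded by Plancherel's theorem. Those still containing $H^\circ$ are $O(k^{C-n/2})$. Finally, replace $A$ by $Ag^\circ$, and use $g^\circ=1+o(1)$ and $\varsigma=1+o(1)$.

(b) Multiplication by $e^{\zeta v}$, which is a power of $\theta$, shifts the argument of $p_\theta$. Hence, exactly,
$$T(e^{\zeta v}(\tilde\pi-\pi^\circ))(x+s+\sigma t)=e^{\zeta v_t}E(t,\zeta)\,h(t+\varsigma\zeta).$$
Here $v_t=t+O(t^2/\sigma)$ is the value of $v$ at $\theta=x+s+\sigma t$. The factor $E$ is a ratio of Gamma functions, with
$$\log E=\varsigma\zeta^2/2+O\big((|\zeta|+|\zeta|^2|t|+|\zeta|^3)/\sigma\big).$$

Write $\chi$ as a Fourier integral, so that $\zeta=-z+i\tau$. The range $|\tau|>k/4$ contributes a tiny amount, by (4) and $|e^{i\tau v}|=1$. On the remaining range, expand $Eh$ about $\zeta=-z$ to order $n=\lceil\ell^6\rceil$. By Lemma 4(a), this function grows at most like $e^{3k|\zeta+z|}$ relative to its bound at $-z$. By (4), the remainder is therefore smaller than that bound by a factor $(C/M)^n$.

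The $j$th term is $\chi^{(j)}(v_t-a)$ times the $j$th Taylor coefficient. For $j\ge1$, express this coefficient by Cauchy's formula on the circle of radius $j/k$. By (4), the term is an average of shifts of $h$ by at most $2j/k$, with coefficients $O(M^{-j}\chi^{1/7})$. The sum $\sum_{j\ge1}e^{4j}M^{-j}$ is $O(1/M)$.

Since $|z|\rho_2^2=o(\sigma)$, we may replace $v_t$ by $t$ and $E$ by $e^{z^2/2}$ in the term $j=0$. The error is of the same form, with coefficient $o(1)$. □

### 3.2. Restrictions on the depth

Now suppose that both $x$ and $x-s$ are flat, for the same $s$ and with the same profile as a function of displacement. Objects attached to $x-s$ carry the subscript 1. The two units $\sigma$ differ by a factor $1+O(\beta/\sigma)$. We measure both neighbourhoods in the unit of $x$, which only multiplies $\lambda$ and $\varsigma$ by such a factor. Put $z=-b'(0)$ and
$$\mathcal M=|\lambda(k)|\,e^{k^2}\int\chi(t)e^{-zt}\tilde Y(t)\,dt\ \ge0.$$

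**Lemma 6.** *In this setting the following hold.*

(a) *Let $|a|\le\rho_2/8$ and $\ell^5+\varepsilon k^2\le\Lambda=o(k^2)$. Let $\omega$ be analytic for $|\Im t|\le10k$, with $|\omega|\le e^{C\Lambda-2|z||\Re t-a|}$, and $|\omega|\le e^{-k^3}$ for $|\Re t-a|\ge\rho_2/8$. Then $\widehat{\omega F}$ has negligible $L^2$ norm outside*
$$\big||\xi|-\sqrt{b(a)}\big|\le C\Lambda/k.$$

(b) *There is a unitary Fourier multiplier $U$, equal to $-1+o(1)$ if $\beta=o(k)$, such that*
$$(1+o(1))\mathcal M=\big\langle U(\sqrt\chi F),\sqrt\chi F_1(\cdot-\varsigma z)\big\rangle+O(M^{-1})\|F\|_*\|F_1\|_*+\text{negligible}.$$

(c) *If $z\ge0$, then*
$$(1+o(1))\mathcal M\ge e^{z^2/2}\big(\|F\|_\chi^2-CM^{-1}\|F\|_*^2-\text{negligible}\big).$$

**Proof.** Let $w$ be a weight attached to $x-s$. The measure $w\tilde\pi_1$ is carried by atoms of $\pi$. So (3) with $r=0$ gives
$$\int\tilde Y\,w\,\pi_1^\circ\,d\theta=\sum_t\tilde\psi(t)\,G_1(t).\tag{9}$$
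Remark 1 applies. Indeed, $T\tilde\pi_1(x)=1+o(1)$ bounds the growth of $\tilde\pi_1$ by that of $1/p_\theta(x)$, which the decay of $\chi$ dominates.

Take $w=w_{a,-b'(a)}$. Since $\tilde Y\ge0$ and $\pi_1^\circ\ge1/2$, Lemmas 4 and 5(b) give
$$\int_{a-1}^{a+1}\tilde Y(t)\,dt\le e^{-b(a)+C\ell^4},\qquad|a|\le\rho_2/4.\tag{10}$$

(a) Put $k_a=\sqrt{b(a)}$ and $\omega_z=\omega e^{-z(t-a)/2}$. Moving the contour to height $\pm k_a$ and using Lemma 4(a), we obtain
$$|\widehat{\omega_z\Psi}(\xi)|\le e^{-k_a^2/2}\,e^{C\Lambda-k_a(|\xi|-k_a)},$$
apart from end terms of tiny $L^2$ norm.

For $|\xi|\le k_a$, apply Lemma 2 to $\omega_ze^{-i\xi t}$. By (5), the resulting $\nu$ is at most $e^{\xi^2/2+C\Lambda-|z||t-a|}$. Pair it with $\tilde Y$, using (3) and (10). By Lemma 4(b),
$$|\widehat{\omega_z\Psi}(\xi)|\le e^{-k_a^2/2}\,e^{C\Lambda-(k_a^2-\xi^2)/2}.$$
Passing from $\omega_z\Psi$ to $\omega F$ multiplies these bounds by $e^{k_a^2/2+O(\ell^4)}$. This proves (a).

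In particular, take $a=0$ and $\Lambda=|z|\rho_2+\ell^5+\varepsilon k^2$. For each fixed $c>0$, the spectrum of $\chi^cF$ then lies in $|\xi|=(1+o(1))k$, up to a negligible error.

(b) Use (9) with $w=w_{0,z}$. After multiplication by $|\lambda(k)|e^{k^2}/\sigma$, its left side is $(1+o(1))\mathcal M$, up to a negligible error. Indeed, the ratio of $w$ to $\chi(t)e^{-zt}$ is $1+o(1)$ where $\cosh(t/L)\le\sqrt k$, and (10) disposes of the remaining range.

Insert Lemma 5(b) on the right. The leading term is $(1+o(1))|\lambda(k)|\int\chi FH_1(\cdot-\varsigma z)$. Apply Plancherel's theorem to $\sqrt\chi F$ and $\sqrt\chi H_1(\cdot-\varsigma z)$. Only frequencies near $\pm k$ contribute, and there Lemma 5(a) replaces $H_1$ by $F_1/\lambda$. This gives the stated inner product, with $U$ determined by the argument of $\lambda(\pm k)$.

In each remaining term, write $A_\zeta=\chi^{1/14}\cdot(A_\zeta\chi^{-1/14})$ and argue in the same way. A shift by $\zeta$ costs at most $Ce^{2k|\zeta|}$ at these frequencies. The total is therefore $O(M^{-1})\|F\|_*\|F_1\|_*$.

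(c) Choose $\tau\in(0,2\pi/k]$ with $e^{ik\tau}/\lambda(k)>0$. Put $a=\varsigma z+\tau$ and $r=s+\sigma a>0$. Integrate (3) against the positive measure $w_{a,z}\tilde\pi$ attached to $x$. The result is nonpositive, so
$$\sum_t\tilde\psi(t)\,G(t+a)\le\int E\big[\tilde Y(\theta-G_r);G_r\le\theta\big]\,w_{a,z}\,\pi^\circ\,d\theta.$$
The variable $G_r$ has mean $r$ and standard deviation $o(\sigma/\ell)$. After the same normalization as in (b), the right side is therefore again $(1+o(1))\mathcal M$, up to a negligible error.

The left side is evaluated as in (b). Its leading term is $(1+o(1))e^{z^2/2}|\lambda(k)|\int\chi FH(\cdot+\tau)$. By the choice of $\tau$, this equals $e^{z^2/2}(\|F\|_\chi^2+o(1)\|F\|_*^2)$, up to a negligible error. □

**Lemma 7.** *There are constants $c_0,\gamma_0,K>0$ with the following property. Let $x\in[\underline x,\bar x]$ be an integer with $d(x)=k^2$ and $K\le k\le m^{1/7}$, and take $s=s(x)$. Let $b$ satisfy the conditions on a profile, other than the one on $b''$, and suppose that $d(t)\ge b(t)-2$ for $|t|\le\rho_6$. Then neither of the following can hold.*

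(a) *With $z_1=c_0/(4(1+\beta))$, we have $-b'\ge z_1$, $|b''|\le\gamma_0/k^2$, and*
$$d(t-u)\ge b(t)+z_1u-2\qquad(|t|\le\rho_6,\ 0\le u\le\ell^3\beta).$$

(b) *We have $k^3\le\sigma$, $k\ge(1+\beta)\ell^6$ and $|b'|(1+\beta)\le10c_0$, and $\sqrt b\,(\beta-b')$ is a constant positive multiple of $2\pi$.*

**Proof.** For $j\ge0$, define
$$J_j(a)=\frac1\sigma\sum_{|t|\le\rho_5}\chi(t-a)\,e^{b(t)}\,\tilde\psi_{x-js+\sigma t}^2,\qquad \mathcal J_j=\max_{|a|\le2\rho_2}e^{-|a|/L}J_j(a),$$
where the sum runs over those $t$ for which the subscript is an integer. Since $d(x)=k^2$, Lemma 4 and the resulting bound on $\Psi'$ give $\mathcal J_0\ge k^{-C}$.

Suppose that $\mathcal J_j\ge k^{-A}$ for a fixed $A$. Since $J_j\le CL$, the maximum is attained at some $a=O(L\ell)$. Recentre at $x-js+\sigma a$, and apply Lemma 6 with the profile $b(a+\cdot)$. Replacing $b$ by its tangent costs a factor $e^{O(\gamma t^2/k^2)}$, and $\gamma M^2=1/M$. So, after division by $e^{|a|/L}$ and up to negligible errors,
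$$\|F\|_\chi^2=(1+O(M^{-1}))\mathcal J_j,\qquad \|F\|_*^2\le C\mathcal J_j,$$
$$\|F_1\|_\chi^2\le(1+CM^{-1})\mathcal J_{j+1},\qquad \|F_1\|_*^2\le C\mathcal J_{j+1}.\tag{11}$$

*Case (b).* Take $c_0=\gamma/10$ and $j=0$. Differentiating the relation for $b$ shows that $|b''|\le2\gamma/k^2$. Since $\beta=o(k)$ and $|b'|\beta\le\gamma$, both centres are flat. The two neighbourhoods overlap, so the same $\Psi$ may be used for both. Thus $F_1=e^{-z\beta/2}F(\cdot-\beta)$.

Put $\tau=\beta+\varsigma z$, so that $k\tau\in2\pi\mathbb Z+o(1)$ at the new centre. Apply Lemma 6(a) with $\Lambda=|z|k+2\ell^5$ and
$$\omega_a(t)=\exp\{-\Lambda[\cosh((t-a)/100k)-1]\}.$$
On the resulting band, $|e^{i\tau\xi}-1|\le C\gamma(1+|a|/k)$. Also $|\omega_a(\cdot+\tau)-\omega_a|=o(\sqrt{\omega_a})$. Hence
$$\|\omega_a(F(\cdot-\tau)-F)\|_2\le C\gamma(1+|a|/k)\,\|\sqrt{\omega_a}\,F\|_2+\text{negligible}.$$
Square, multiply by $\chi(a)/\|\omega_a\|_2^2$, and integrate over $a$. This gives
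$$\|F(\cdot-\tau)-F\|_\chi\le C\gamma M\|F\|_*+\text{negligible}.$$

In Lemma 6(b) we have $U=-1+o(1)$. By (11), its right side is therefore negative if $M$ is large enough. This contradicts $\mathcal M\ge0$. We fix such an $M$, and with it $c_0$.

*Case (a).* We now use a larger $M$, and put $\gamma_0=M^{-3}$. The points $x-js+\sigma a$ are flat for $j=O(\ell)$. Parts (b) and (c) of Lemma 6, the Cauchy–Schwarz inequality and (11) give
$$\mathcal J_{j+1}\ge e^{z_1^2-C/M}\mathcal J_j,$$
as long as $\mathcal J_j$ exceeds a fixed power of $1/k$. The hypothesis gives $\mathcal J_j\le CLe^{-j\beta z_1}$.

Now $\kappa_0=z_1(z_1+\beta)\ge c_0^2/16$. Choose $M$ so that $C/M\le\kappa_0/2$. Then $e^{j\kappa_0/2}\le k^C$, which is false when $j$ is a sufficiently large multiple of $\ell$. Up to that value of $j$, the lower bound for $\mathcal J_j$ remains above a fixed power of $1/k$, so the iteration is justified. □

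### 3.3. Leaving the region of small depth

The next lemma concerns the normal limit of the problem. We write $\phi$ for the standard normal density.

**Lemma 8.** *Let $\beta\ge0$, and let $f=\phi*\Pi$ for a positive measure $\Pi$. Suppose that $p=f'/f$ satisfies $-C(1+t_+)\le p(t)\le C$. Put*
$$\psi=2f''/f-p^2-\beta^2,\qquad Y=-\phi*\psi.$$
*Suppose that $\psi(0)\ne0$, that $Y=0$ on the support of $\Pi$, and that $Y\ge0$ near $-\infty$. Then $S(z)=\sup_te^{-zt}\psi(t)^2$ exceeds $\exp(e^{3z})$ for arbitrarily large $z$.*

**Proof.** Suppose not. Write $\lesssim$ for an inequality up to a factor $e^{O(z)}$, with constants depending on $\Pi$. Put $S=S(z)$ and $\alpha=e^{-4z}$. The function $\log S$ is convex and bounded below, so $S(z\pm\alpha)\le2S$. Hence
$$\psi(t)^2\le2Se^{zt-\alpha|t|}.\tag{12}$$

The posterior moment generating function of $\theta-t$ is $e^{u^2/2}f(t+u)/f(t)$. Thus $\psi$ and $\psi'$ grow polynomially, and $\psi$ is analytic and bounded in a fixed strip about the negative axis. Also $Y$ is entire, with polynomial growth in horizontal strips.

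We use a standard consequence of polynomial approximation and Markov's inequality. If a function is analytic and bounded by $B$ in a fixed neighbourhood of an interval, and has $L^1$ norm at most $\epsilon$ on the interval, then its derivatives of order at most three at the midpoint are $O(\epsilon\log^C(2+B/\epsilon))$.

The function $u=\sqrt f$ solves $u''=(\beta^2+\psi)u/4$. By (12) and variation of constants, it is asymptotic at $-\infty$ to a solution $u^\circ$ of the equation with $\psi=0$, with an error smaller than every exponential. Since $p$ is bounded there, $u^\circ\ne0$. Thus
$$f^\circ=(u^\circ)^2\sim ct^{2j}e^{p_0t}\qquad(t\to-\infty),$$
with $p_0=\pm\beta$ and $j\in\{0,1\}$. Moreover,
$$|f-f^\circ|(t)\lesssim S^{1/2}e^{(p_0+z/2)t-\alpha|t|/4},\qquad t\le0.$$

The function $f^\circ$ is a combination of $1,e^{\pm\beta t}$, or of $1,t,t^2$ when $\beta=0$. So $f^\circ=\phi*\Pi^\circ$, where $\Pi^\circ$ is a function of the same form, with the same asymptotics up to a positive constant. Put $\zeta=z+p_0$. Since $Y$ vanishes on the support of $\Pi$,
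$$\int e^{-\zeta\theta}Y\,\Pi^\circ\,d\theta=e^{\zeta^2/2}\int\psi(t)e^{-\zeta t}(f-f^\circ)(t-\zeta)\,dt\lesssim S.$$
As $Y\ge0$ near $-\infty$, it follows that $\int e^{-z\theta}|Y|\lesssim S$. Apply this at $z\pm\alpha$ and use the derivative estimate. We get
$$|Y^{(i)}(\theta)|\lesssim Se^{z\theta-\alpha|\theta|/2},\qquad i\le3.\tag{13}$$

Differentiating $f^2\psi$ gives $f'''-\beta^2f'=f'\psi+f\psi'/2$. Multiply by $e^{-\zeta t}\psi$ and integrate:
$$\frac14\int e^{-\zeta t}f\psi^2(\zeta+3p)\,dt=\int(\partial_\theta^3-\beta^2\partial_\theta)\big[e^{\zeta^2/2-\zeta\theta}Y(\theta-\zeta)\big]\,d\Pi(\theta).$$
We have $\Pi[\theta,\theta+1]\le Cf(\theta)$. Using (13) for $\theta\le\zeta$, and polynomial growth for $\theta>\zeta$, the right side is $\lesssim e^{-z^2/2}S$.

On the left, $t>0$ contributes $O(1)$, and the integrand is nonnegative for $t\le0$. Suppose that $S$ is attained at a negative point. By (12) and the derivative estimate, $e^{-zt}\psi^2\ge S/2$ on an adjacent interval of length $e^{-O(z)}$. The left side is then at least $e^{-O(z)}S-O(1)$.

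In all cases, therefore, $S\lesssim1$. This forces $\psi$ to vanish on a half-line, and hence everywhere, a contradiction. □

We now use the Fisher coordinate $y=2\sqrt{\bar x}-2\sqrt x$, which increases towards the origin. Put
$$z_0(y)=\frac{c_0}{1+\beta(y)},\qquad \mathcal A(y)=\int_0^yz_0.$$

**Definition 2.** An integer point is *low* if $d\le K^2$. A point $y$ of finite depth $k^2>K^2$ is an *anchor* if
$$d-\mathcal A\ge d(y)-\mathcal A(y)-1\quad\text{on }[y-2\rho_6,y].$$

**Lemma 9.** *There is a constant $K'$ with the following property. For large $m$, every low point with $\underline x\le x\le\bar x$ is followed, within distance $K'(1+\beta)$, by a low point or by an anchor of depth at most $K'$.*

**Proof.** Otherwise there are counterexamples $(m_n,x_n)$ for $K'=n$, with $m_n\to\infty$ as fast as we please. Measure $t$ and $y$ from $x_n$, and pass to subsequences as needed.

*Case 1: $\beta(x_n)\to\beta<\infty$.* By (1) and Lemma 1(a), the posterior laws of $\sigma\log(\theta/x_n)$ at $x_n$ have locally bounded moment generating functions. They converge to a law proportional to $e^{-\theta^2/2}d\Pi$.

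Consequently $(\delta-x)/\sigma\to p$ and $\psi/\sigma^2\to2p'+p^2-\beta^2$, locally uniformly in $t$, in the notation of Lemma 8. The rescaled risks also converge, by Lemma 1(a). So $\Pi$ satisfies the hypotheses of Lemma 8. Let $d_\infty$ be the limiting depth, which is bounded below on $y\ge0$, and put
$$Z=\liminf_{y\to\infty}d_\infty(y)/y.$$

If $Z<z_0$, minimize $d-\mathcal A$ over a long fixed interval $[0,y_1]$, chosen so that the minimum is very negative. For large $n$, the minimizer is far from $0$ and has depth $O(y)$. It is therefore low or an anchor, and its depth is bounded independently of $n$. This is a contradiction.

If $z_0\le Z<\infty$, take a smooth bump $\kappa$, supported in $(1/2,2)$, with $\kappa(1)=1$. For small $\epsilon$, put
$$B(y)=y\,[Z-\epsilon+2\epsilon\kappa(y/y_1)].$$
Choose $y_1$ large with $d_\infty(y_1)<B(y_1)$. For large $n$, the minimum of $d-B$ over $[y_1/4,4y_1]$ is attained in $[y_1/2,2y_1]$, at depth $k^2\asymp Zy_1$. Now $B'=Z+O(\epsilon)$ and $B''=O(\epsilon Z/k^2)$. A vertical translate of $B$ therefore contradicts Lemma 7(a).

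If $Z=\infty$, take a large $z$ supplied by Lemma 8, and minimize $d-zy$ over a sufficiently long fixed interval starting at $0$. For large $n$, the minimizer is far from both ends and satisfies $y\ge e^{3z}/(2z)$. Its depth satisfies $y\le k^2\le zy$, so $z\le\log k$. The linear profile again contradicts Lemma 7(a).

*Case 2: $\beta=\beta(x_n)\to\infty$.* Suppose first that, for some fixed $A$, there are points of bounded depth in $[\beta/4,A\beta]$. If such a point is neither low nor an anchor, we can step back a bounded distance and lower the depth by at least 1. After boundedly many steps we reach a low point or an anchor, still beyond $y=\beta/8$. This is a contradiction.

So the depth tends to infinity uniformly on $[\beta/4,A\beta]$, for every $A$. Lemma 3, with constant profiles, gives $\eta\to0$ uniformly for $-3\beta/2\le t\le-\beta/2$. By (1), the posteriors at these points, centred at $x+\sigma t+s$ and scaled by $\sigma$, converge uniformly to $N(0,1)$. Hence the atoms of $\pi$ become dense in $|t|\le\beta/4$.

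On this last range, monotonicity of $\delta$ and Lemma 1(a) give $0\le\beta+\eta\le C\beta$. Thus $\zeta=\eta+\eta^2/(2\beta)$ is comparable to $\eta$, and $\zeta(t)+Ct$ is nondecreasing. At an atom $\theta$, the equation $R(\theta,\delta)=V$ reads
$$E_\theta\zeta=-\frac1\beta E_\theta\Big[\eta\,\frac{X-\theta}\sigma\Big]-\frac{\theta-x_n}{2\beta\sigma^2}.\tag{14}$$

Suppose that the maximum of $|\zeta(t)|e^{-|t|}$ over $|t|\le\beta/4$ does not tend to zero. It is attained at some $t_n=O(\log\beta)$. By Helly's theorem, $\zeta(t_n+\cdot)/|\zeta(t_n)|$ has a limit $\zeta_\infty=O(e^{|t|})$. The monotonicity property shows that $\zeta_\infty$ is nonzero on an interval. But (14) and the density of the atoms give $\phi*\zeta_\infty=0$, which is impossible.

Hence $\eta\to0$ locally uniformly. By (1), the posterior variance is then $(1+o(1))\sigma^2$, so $\nabla\eta\to0$. Equation (6) now gives $d(x_n)\to\infty$, although $x_n$ is low. □

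### 3.4. The number of atoms

**Theorem 1.** *Let $X\sim\text{Poisson}(\theta)$ with $\theta\in[0,m]$, and let $N(m)$ be the number of atoms of the least favourable prior under squared error loss. There are absolute constants $c,C>0$ such that, for $m\ge2$,*
$$c\sqrt m\le N(m)\le C\sqrt m\,(\log m)^{50}.$$
*Moreover, every subinterval of $[0,m]$ of length $C\sqrt m$ contains an atom.*

**Proof.** Bounded values of $m$ are covered by adjusting the constants, since the sign changes of $\psi$ are confined to a bounded range. So let $m$ be large.

*Step 1: gaps and the lower bound.* By Lemma 1(a), the smallest and largest atoms lie within $C\sqrt m$ of $0$ and $m$. Let $a<b$ be consecutive atoms, and suppose that $g=b-a$ exceeds a large multiple of $\sqrt m$. Take integers $x_1\approx a+g/3$ and $x_2\approx a+2g/3$. Then $\delta_{x_1}\ge a+g/4$ and $\delta_{x_2}\le b-g/4$.

Under the posterior at $x_1$, the first inequality says that
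$$I_+=E[\theta-a-g/4;\,\theta\ge b]\ \ge\ E[a+g/4-\theta;\,\theta\le a]=I_-.$$
The second implies $b^{x_2-x_1}I_+/3\le3a^{x_2-x_1}I_-$. Hence $(x_2-x_1)g/b\le\log9$, so $g\le C\sqrt m$. This proves the last assertion and the lower bound.

*Step 2: a chain of points of moderate depth.* Start at $y=0$, which is low by Lemma 1(c). Put $\beta_*=m^{1/8}/P$. We move towards the origin by the following rules, stopping when $x<\underline x$.

(i) From a low point, move as in Lemma 9.

(ii) Suppose we are at an anchor of depth $k^2$, with $k<P(1+\beta)$ or $\beta>\beta_*$. Within distance $2(\rho_6+\ell^3\beta)$ there is a point at which $d-\mathcal A$ is smaller. Otherwise Lemma 7(a) would be contradicted by $b(t)=k^2-z_0t$, which approximates $k^2+\mathcal A(\cdot)-\mathcal A(y)$ within $o(1)$ on $|t|\le\rho_6$.

Move to the first such point. It is low or an anchor, because the radius $2\rho_6$ grows by less than the distance moved. If $k<P(1+\beta)$, the new value of $k$ is at most $2P(1+\beta)$.

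(iii) Suppose we are at an anchor $y_0$ of depth $k_0^2$, with $\beta_0=\beta(y_0)\le\beta_*$ and $P(1+\beta_0)\le k_0\le2P(1+\beta_0)$. Write $z_0=z_0(y_0)$. Choose $\Theta\in2\pi\mathbb Z$ with
$$\tfrac32z_0\le\Theta/k_0-\beta_0\le2z_0,$$
and consider the ordered family of solutions of
$$B'(y)=\Theta/\sqrt{B(y)}-\beta(y).\tag{15}$$
Call a point *admissible* if $d\ge B-1$ on the preceding interval of length $2\rho_6$, where $B$ is the solution through that point. The anchor $y_0$ is admissible.

We verify below that Lemma 7(b) applies at each admissible point reached with depth at least $k_0^2$. Within distance $2\rho_6$ there is then a point lying below $B$. Move to the first such point. If its depth is at least $k_0^2$, it is again admissible.

Continue until a point $y_1$ of depth less than $k_0^2$ is reached. Then restart from a minimizer of $d-\mathcal A$ on $[y_0,y_1]$. This point lies strictly beyond $y_0$, has depth less than $k_0^2$, and is low or an anchor.

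*Step 3: verification of rule (iii).* All points reached lie on or below the solution of (15) through $y_0$. Along this solution, $k=\sqrt B$ satisfies $k\le\Theta/\beta_0$ and
$$(k^3)'=\tfrac32(\Theta-\beta k).$$
If $\beta_0\ge1$, this gives $k\le2k_0$.

If $\beta_0<1$, then $\Theta\le CP$, and we claim that
$$k\le\bar k(y):=P^2m^{1/4}(y\vee y_*)^{-1/2},\qquad y_*=P^{9/5}m^{3/10}.$$
For $y\le y_*$, we have $k^3\le CP^3+CPy_*=o(\bar k^3)$. For $y\ge y_*$, Lemma 1(a) gives $\beta\ge cy^{1/2}m^{-1/4}$. At a point with $k=\bar k$ we would then have $(k^3)'\le-cP^2$, whereas $(\bar k^3)'\ge-2P^{3/2}$. This proves the claim.

Once $\beta\ge\beta_0+3z_0$, the solutions have slope at most $-z_0$ at all levels above $k_0^2$. The excess over $k_0^2$ is $O(m^{2/7})$ if $\beta_0<1$, and $O(k_0^2z_0/\beta_0)$ otherwise. We also have
$$\frac{d\beta}{dy}=\frac{1+\beta^2}{2\beta\sigma},$$
and $\beta_0\le\beta_*$. So the excess is exhausted while $\beta$ increases by $o(z_0)$. Rule (iii) therefore ends before $\beta$ reaches $\beta_0+4z_0$. At every point where it is applied, $-4z_0\le B'\le2z_0$.

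These bounds give $k\le m^{1/7}$, $k^3\le\sigma$ and $k\ge(1+\beta)\ell^6$. Freezing $\beta$ in (15), and replacing $y$ by the local coordinate $-t$, changes $B$ by $o(1)$ on $|t|\le\rho_6$. This produces a profile satisfying Lemma 7(b), as required.

In the region $\beta>\beta_*$ we have $x\le m^{3/4}P^2$. The total increase of $\mathcal A$ there is $O(m^{1/4}P^2)$. Rules (i) and (ii) therefore keep $k=O(Pm^{1/8})$, which is both $O(P^2\beta)$ and less than $m^{1/7}$.

We have now shown the following. Put
$$W(y)=P^4\big[m^{1/4}(y\vee y_*)^{-1/2}+\beta(y)\big].$$
Every point with $\underline x\le x\le\bar x$ lies within distance $CW(y)$ of an integer point of depth at most $CW(y)^2$. Moreover, $W=o(\sigma)$, and $W$ changes by a bounded factor over distances $O(W)$.

*Step 4: counting sign changes.* Formula (2) defines $\psi$ for complex arguments, and
$$\mathcal Q(w)=\mu(w)^2\mu(w-1)\,\psi_w$$
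is analytic for $\Re w>1$. Let $x$ be one of the integer points just found, and consider a disc about $x$ of radius $C\sigma W$.

We have $|\mu(w)|\le\mu(\Re w)$, and $\mu$ is log-convex. By Lemma 1(a), and since $W\ge1+\beta$,
$$|\mu(w)\,\delta_x^{x-w}|\le\mu(x)\,e^{CW^2}$$
on the disc. The lower bound on $|\psi_x|$ therefore gives
$$|\mathcal Q(w)\,\delta_x^{3(x-w)}|\le|\mathcal Q(x)|\,e^{CW^2}.$$
By Jensen's formula, $\mathcal Q$ has $O(W^2)$ zeros in the concentric disc of half the radius.

Cover $[\underline x,\bar x]$ by intervals of $y$-length comparable to $W$. The number of sign changes of $\psi$ in this range is at most
$$C\int W\,dy\le CP^4\Big(\sqrt m+\int_{\underline x}^{\bar x}\frac{\sqrt m}{x}\,dx\Big)\le CP^4\sqrt m\,\log m.$$
There are at most $\underline x+1$ further sign changes. Lemma 1(c) now gives $N(m)\le CP^5\sqrt m$. □

**Corollary 1.** *Let $X_1,\ldots,X_n$ be independent Poisson$(\theta)$, with $\theta\in[0,m]$ and squared error loss. As $nm\to\infty$, the least favourable prior has $(nm)^{1/2+o(1)}$ atoms, and all its gaps are $O(\sqrt{m/n})$.*

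**Proof.** Apply Theorem 1 to the sufficient statistic $\sum X_i\sim\text{Poisson}(n\theta)$. □

**Remark 2.** We expect the logarithmic factor in Theorem 1 to be unnecessary, but have not proved this. Nor does the argument show that $N(m)$ is monotone, or locate the values of $m$ at which new atoms appear. The theorem is proved for the Poisson model only.
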